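# The approximation threshold of the probabilistic maximum independent set problem in bipartite and k-colored graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Murat and Paschos studied probabilistic versions of maximum independent set in which the surviving part of an a priori solution is completed greedily or by isolated vertices. In bipartite graphs they obtained approximation ratio 1/2, which the heavier color class already achieves. We prove that no larger constant is achievable in polynomial time unless P = NP, even with identical vertex probabilities. More generally, fix $k\ge2$ and a sufficiently small rational presence probability $p$. In graphs given with a proper $k$-coloring, ratio $2/(k(2-p))$ is achievable, whereas ratio $1/k+p^{c}$ is not unless P = NP, where $c>0$ is an absolute constant. We also show that computing the expected value of a given a priori solution under these strategies is #P-hard, already in bipartite graphs with $p=1/2$.

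**Keywords:** a priori optimization, independent set, bipartite graph, inapproximability.

## 1 Introduction

In a priori optimization, a solution is chosen for a whole instance before one learns which of its elements are present. A fixed *modification strategy* then adapts it to the present sub-instance. The expected value of the adapted solution is called the *functional*, and each strategy defines its own optimization problem.

**Definition 1.** An instance of probabilistic independent set is a graph $G=(V,E)$ with a probability $p_v\in(0,1]$ for each vertex. A random set $I\subseteq V$ contains each $v$ independently with probability $p_v$. Given an independent set $S$ of $G$, a modification strategy $\mathrm U$ returns an independent set of $G[I]$, whose expected size is denoted by $E_S^{\mathrm U}$. The objective is to find $S$ maximizing $E_S^{\mathrm U}$.

Murat and Paschos [13] introduced five strategies U1, …, U5 and the corresponding problems PIS1, …, PIS5. All five keep $S\cap I$. Strategy U1 adds nothing, and U5 adds the vertices isolated in $G[I]$. The other three first delete $S\cap I$ and its neighbors. Then U2 and U3 run a greedy algorithm on what remains, while U4 takes its isolated vertices.

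In bipartite graphs, [13] shows that PIS1 and PIS5 are polynomial, and gives ratio 1/2 for PIS2 and PIS4 (proposition 2 and table 2 there). This ratio makes no use of the completion step, since one color class carries half of the total probability. As maximum-weight independent set is polynomial in bipartite graphs, one might expect to do much better. We know of no later improvement, and of no hardness result for this case; see [4] for a survey of the area.

We prove the following for PIS2, PIS3 and PIS4.

- Unless P = NP, no constant ratio above 1/2 is achievable in bipartite graphs. More generally, for graphs given with a proper $k$-coloring, ratio $1/k+p^c$ is not achievable when all probabilities equal a sufficiently small fixed rational $p$. This holds even if degrees are bounded in terms of $k$ and $p$ (theorem 3).
- With identical probabilities $p$, ratio $2/(k(2-p))\ge 1/k+p/(2k)$ is achievable (theorem 1). So, for fixed $k$ and assuming P ≠ NP, the best possible advantage over $1/k$ is $p^{\Theta(1)}$ as $p\to0$.
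- Computing any of the three functionals is #P-hard, even in bipartite graphs with $p=1/2$ (theorem 4). For U2 and U3, this answers a question left open in [13, section 4.1]. For U4, it corrects [13, proposition 3], which states a polynomial formula.

For comparison, deterministic weighted independent set in $k$-colored graphs admits ratio $2/k$ (Hochbaum [9]). For $k\ge3$ this is optimal under the unique games conjecture (Feige and Reichman [7]). Our threshold tends to half of this value as $p\to0$.

The closest hardness results we know concern different models. Hommelsheim, Megow, Muluk and Peis [10] let an adversary delete one vertex, after which one vertex may be added. In bipartite graphs their problem is NP-hard with weights and polynomial without. Bodlaender, Thilikos and Yamazaki [3] and Krysta, Mari and Zhi [11] show that it is hard to find good tie-breaking choices for the minimum-degree greedy algorithm, in [11] also for bipartite graphs. Our results hold for every tie-breaking rule.

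**Remark 1.** In [13], a priori solutions are maximal independent sets. The solutions we construct are maximal, and the upper bounds in our reduction hold for all independent sets. The results are therefore valid with or without this convention.

Throughout, $n=|V|$, $\Gamma(A)$ is the set of neighbors of a set $A$, $w(A)=\sum_{v\in A}p_v$ and $p_{\min}=\min_v p_v$. We denote by $\alpha$ the independence number and by $E^*=\mathbb E[\alpha(G[I])]$ the value of full reoptimization. A *$k$-colored graph* is a graph given with a proper $k$-coloring. To *join* two vertex sets is to add all edges between them.

## 2 The three strategies and a preliminary bound

### 2.1 Strategies U2, U3 and U4

Let $S[I]=S\cap I$. The *residual graph* is
$$R=G\big[I\setminus\big(S[I]\cup\Gamma(S[I])\big)\big].$$
As defined in [13, section 2], each strategy returns $S[I]$ together with an independent set of $R$.

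- **U2** repeatedly selects a surviving vertex of minimum current degree, and deletes it and its neighbors.
- **U3** repeatedly selects a surviving vertex whose initial degree in $R$ is minimum, and deletes it and its neighbors.
- **U4** selects the isolated vertices of $R$.

Ties are broken by an arbitrary rule. Both greedy algorithms select all the isolated vertices of $R$. Hence, for $\mathrm U\in\{\mathrm{U2},\mathrm{U3},\mathrm{U4}\}$,
$$w(S)\le E_S^{\mathrm{U4}}\le E_S^{\mathrm U}\le E^*\le w(V).\tag{1}$$
From now on, $\mathrm U$ denotes any of these three strategies. By (1), the heaviest class of a $k$-coloring, extended to a maximal independent set, has ratio at least $1/k$.

### 2.2 A ratio depending on the probabilities

The algorithm in the next theorem is Hochbaum's [9]. We add only the comparison with $E^*$.

**Theorem 1.** *In a $k$-colored graph, $k\ge2$, one can compute in polynomial time a maximal independent set $S$ such that*
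$$E_S^{\mathrm U}\ge w(S)\ge\frac{2}{k(2-p_{\min})}\,E^*.$$
*In particular, in a bipartite graph, an independent set maximizing $w$ has ratio at least $1/(2-p_{\min})$.*

**Proof.** For each $I$, fix a maximum independent set $J$ of $G[I]$. Put $y_v=\Pr[v\in J]/p_v\in[0,1]$, so that $E^*=\sum_v p_vy_v$. When both ends of an edge $uv$ are present, one of them lies in $I\setminus J$. Therefore
$$p_up_v\le p_u(1-y_u)+p_v(1-y_v)\le\max\{p_u,p_v\}\,(2-y_u-y_v),$$
and so $y_u+y_v\le2-p_{\min}$. Thus $y/(2-p_{\min})$ is feasible for the linear program
$$\max\Big\{\sum_v p_vx_v\;:\;x_u+x_v\le1\ \ (uv\in E),\quad 0\le x\le1\Big\},$$
whose optimum is consequently at least $E^*/(2-p_{\min})$.

An optimal solution with entries in $\{0,1/2,1\}$ can be computed in polynomial time [14]. Take the vertices of value 1, together with the heaviest color class among the vertices of value 1/2. This set is independent, and its weight is at least $2/k$ times the optimum. Extend it to a maximal independent set. ∎

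For the a priori solution proposed in [13], this bound is exact.

**Proposition 1.** *For every $p\in(0,1]$, the worst-case ratio of a maximum independent set for PIS2, PIS3 or PIS4, over bipartite graphs with identical probabilities $p$, is $1/(2-p)$.*

**Proof.** The lower bound is theorem 1. For the upper bound, take a perfect matching between two sets $A$ and $B$ of size $t^2$, and join $B$ to a set $Q$ of $t$ new vertices. The unique maximum independent set is $A\cup Q$. Its functional is at most $p(t^2+t)+pt^2(1-p)^t$. The set $B$ is maximal, and already under U4 its functional is at least $pt^2+p(1-p)t^2$. The quotient of these bounds tends to $1/(2-p)$ as $t\to\infty$. ∎

## 3 The complexity of an auxiliary problem

**Definition 2.** An instance of HIT-AND-AVOID of *width* $r$ consists of a finite set $\Omega$ of *keys* and of $M\ge1$ pairs $(P_i,N_i)$ of subsets of $\Omega$. We require $|P_i|\le r$ for all $i$, and $\Omega=\bigcup_iP_i$. A set $X\subseteq\Omega$ *satisfies* $i$ if $X\cap P_i\ne\emptyset$ and $X\cap N_i=\emptyset$. We denote by $\operatorname{val}(X)$ the fraction of indices satisfied by $X$.

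We reduce from label cover, with the list-decoding argument familiar from the hardness of set cover [12, 6]. A label cover instance is a bipartite graph $(A,B,\Lambda)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_{uz}:\Sigma\to\Sigma$ for each edge $uz\in\Lambda$, where $u\in A$ and $z\in B$. A labeling $\sigma:A\cup B\to\Sigma$ satisfies $uz$ if $\pi_{uz}(\sigma(u))=\sigma(z)$.

The following is the PCP theorem [1] combined with Raz's parallel repetition theorem [15]. It is obtained by repeating $O(\log q)$ times the bounded-occurrence clause–variable game of [6].

**Theorem 2 ([1, 15, 6]).** *There is an integer $C\ge1$ with the following property. For every fixed integer $q\ge2$, given a label cover instance with alphabet size and maximum degree at most $q^C$, it is NP-hard to distinguish whether some labeling satisfies all the edges or every labeling satisfies at most a fraction $q^{-3}$ of them.*

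**Proposition 2.** *For every fixed prime $q$, given an instance of HIT-AND-AVOID of width $q^C$, it is NP-hard to distinguish whether some $X$ has $\operatorname{val}(X)\ge1-1/q$ or every $X$ has $\operatorname{val}(X)\le2/q$. This holds even if the sizes of the $N_i$, and the number of pairs in which a key occurs, are bounded in terms of $q$.*

**Proof.** Take an instance from theorem 2 and identify $\Sigma$ with a subset of $\mathbb F_q^C$. Let $\Omega=A\times\Sigma$. For each edge $uz$ and each affine function $\varphi:\mathbb F_q^C\to\mathbb F_q$, create the pair
$$P_{uz,\varphi}=\{u\}\times\Sigma,\qquad N_{uz,\varphi}=\{(u',a)\;:\;u'z\in\Lambda,\ \varphi(\pi_{u'z}(a))=0\}.$$
The bounds on width, sizes and occurrences follow from those in theorem 2. Note that the values of a uniformly random $\varphi$ at distinct points are uniform and pairwise independent.

Suppose that $\sigma$ satisfies all the edges, and let $X=\{(u,\sigma(u)):u\in A\}$. This set meets every $P_{uz,\varphi}$. It meets $N_{uz,\varphi}$ exactly when $\varphi(\sigma(z))=0$. Hence $\operatorname{val}(X)=1-1/q$.

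Suppose now that every labeling satisfies at most a fraction $q^{-3}$ of the edges. For $X\subseteq\Omega$, put
$$X_u=\{a:(u,a)\in X\},\qquad Y_z=\{\pi_{uz}(a)\;:\;uz\in\Lambda,\ a\in X_u\}.$$
Then $X$ satisfies $(uz,\varphi)$ if and only if $X_u\ne\emptyset$ and $\varphi$ has no zero in $Y_z$. We distinguish two kinds of edges with $X_u\neq\emptyset$.

*Edges with $|Y_z|\ge q^2$.* The number of zeros of a random $\varphi$ in $Y_z$ has mean $|Y_z|/q\ge q$, and its variance is at most its mean. By Chebyshev's inequality, it vanishes with probability at most $1/q$. These edges contribute at most $1/q$ to $\operatorname{val}(X)$.

*Edges with $|Y_z|<q^2$.* Give each $u$ a label from $X_u$, and each $z$ a uniformly random label from $Y_z$, using arbitrary labels where these sets are empty. Every edge of this second kind is satisfied with probability at least $q^{-2}$. Such edges therefore form at most a fraction $q^2q^{-3}=1/q$ of $\Lambda$.

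Altogether, $\operatorname{val}(X)\le2/q$. ∎

## 4 The complexities of PIS2, PIS3 and PIS4

We first describe the idea for $k=2$. Each pair $(P_i,N_i)$ is represented by two large blocks of vertices, one in each color class. The graph between them is dense enough that $S$ can make real use of only one block. It is also sparse enough that most present vertices have no present neighbor in the other block. So nearly all present vertices can be collected, but half of them must come from the completion step.

Each block carries a small *lock*, which makes the completion step miss the whole block. The lock inflates degrees, in the spirit of the known bad examples for the greedy algorithm [8, 11]. Putting a key of $P_i$ into $S$ removes the lock of the second block, while putting a key of $N_i$ into $S$ destroys the first block. Collecting both blocks thus amounts to satisfying $i$.

### 4.1 The construction

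Fix integers $k\ge2$ and $r\ge20$, and a probability $0<p\le r^{-10}$. Set
$$\kappa=\lceil r/p\rceil,\qquad h=r^2\kappa,\qquad\mu=pr\kappa,\qquad D=\frac1{pr}.$$
Then
$$r\le p\kappa\le2r,\qquad\mu\ge r^2,\qquad ph\ge r^3.\tag{2}$$
Since $D\ge r^9\ge16r^8$, we also have $D\le h\le2r^4D\le D^{3/2}/2$. So the following standard fact, proved in appendix A, applies.

**Lemma 1.** *Let $D\ge100$, and let $h$ be an integer with $D\le h\le D^{3/2}/2$. There is a bipartite graph $L$, with two classes of size $h$ and maximum degree at most $D$, that has an edge between any two sets of size at least $D$ lying in opposite classes.*

A *block* $H$ is a set of $h$ vertices, divided into $r$ *cells* $H^1,\dots,H^r$ of size $r\kappa$. Its *lock* consists of $9r\kappa$ further vertices:

- sets $Q^1,\dots,Q^r$ of size $\kappa$, where $Q^t$ is joined to $H^t$;
- a set $F$ of size $8r\kappa$, joined to $H$.

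Given an instance of HIT-AND-AVOID of width $r$, we build a graph $G$ as follows.

1. For each index $i$, create $k$ blocks $H_{i,1},\dots,H_{i,k}$, each with its own lock. Place a copy of $L$ between every two of these blocks.
2. For each key $a$, create a set $K_a$ of $\kappa$ vertices.
3. For each $i$ and $a\in P_i$, join $K_a$ to the lock of $H_{i,j}$ for every $j\ge2$.
4. For each $i$ and $a\in N_i$, join $K_a$ to the block $H_{i,j}$ for every $j\ne2$.

There are no other edges, and every vertex has probability $p$.

Give color $j$ to $H_{i,j}$. Give color 2 to the sets $K_a$ and to the locks of the blocks $H_{i,1}$, and color 1 to all other locks. This is a proper $k$-coloring. In particular, $G$ is bipartite when $k=2$.

As $|\Omega|\le rM$, at most $(9k+1)r\kappa M\le10khM/r$ vertices lie outside the blocks. Hence
$$khM\le n\le(1+10/r)\,khM.\tag{3}$$

### 4.2 A lower bound for $E_S^{\mathrm{U4}}$

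**Proposition 3.** *For every $X\subseteq\Omega$, there is a maximal independent set $S$ of $G$ with*
$$E_S^{\mathrm{U4}}\ge\Big(\operatorname{val}(X)-\frac{k+11}{r}\Big)pn.$$

**Proof.** We may assume $r>k+11$, since otherwise the bound is trivial. Take the sets $K_a$ for $a\in X$, and the blocks $H_{i,1}$ for the indices $i$ satisfied by $X$. Their union is independent, because $X\cap N_i=\emptyset$ for these indices. Let $S$ be any maximal independent set containing it.

Fix a satisfied index $i$ and a key $a\in X\cap P_i$. Each vertex of $H_{i,1}$ is in the output with probability $p$. Consider $x\in H_{i,j}$ with $j\ge2$, and the three events:

- no neighbor of $x$ in another block is present;
- some vertex of $K_a$ is present;
- some vertex of $H_{i,1}$ is present.

The first fails with probability at most $(k-1)Dp=(k-1)/r$. By (2), each of the others fails with probability at most $e^{-r}\le1/r$. None of them involves the presence of $x$.

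Suppose that all three hold and that $x$ is present. A present neighbor of $x$ lies either in the lock of $H_{i,j}$ or in some $K_b$ with $b\in N_i$. In the first case it is adjacent to all of $K_a$, and in the second to all of $H_{i,1}$. In both cases it belongs to $\Gamma(S[I])$, so it is neither in $S$ nor in $R$. Consequently $x$ belongs to $S[I]$ or is isolated in $R$, and U4 outputs it.

Summing over the blocks of the satisfied indices and using (3),
$$E_S^{\mathrm{U4}}\ge\operatorname{val}(X)\Big(1-\frac{k+1}r\Big)pkhM\ge\operatorname{val}(X)\Big(1-\frac{k+1}r\Big)\Big(1-\frac{10}r\Big)pn.$$
The stated bound follows. ∎

### 4.3 An upper bound for the three functionals

Fix an arbitrary independent set $S$ of $G$. For a block $H$, let $K(H)$ be the union of the sets $K_a$ joined to its lock. Thus $K(H_{i,1})=\emptyset$, and $K(H_{i,j})=\bigcup_{a\in P_i}K_a$ for $j\ge2$. We always have $|K(H)|\le r\kappa$, and every neighbor of the lock lies in $H\cup K(H)$.

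Call $H$ *typical* in $I$ if:

- (a) $S[I]\cap H=\emptyset$;
- (b) each of $H^1,\dots,H^r$ and $K(H)$ has at most $3\mu/2$ present vertices;
- (c) $F$ has at least $4\mu$ present vertices;
- (d) each of $Q^1,\dots,Q^r$ has a present vertex.

**Lemma 2.** *If $|S\cap H|<D$, then $H$ is typical with probability at least $1-6/r$.*

**Proof.** Condition (a) fails with probability at most $pD=1/r$. Each count in (b) has mean and variance at most $\mu$. By Chebyshev's inequality, it exceeds $3\mu/2$ with probability at most $4/\mu$. The count in (c) has mean $8\mu$ and variance at most $8\mu$, so (c) fails with probability at most $1/(2\mu)$. Condition (d) fails with probability at most $re^{-p\kappa}$. By (2) and $r\ge20$, the total is at most
$$\frac1r+\frac{4(r+1)}{r^2}+\frac1{2r^2}+re^{-r}\le\frac6r.\qquad∎$$

**Lemma 3.** *If $H$ is typical and $S[I]\cap K(H)=\emptyset$, then the output of $\mathrm U$ contains no vertex of $H\cup K(H)$.*

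**Proof.** Put $W=H\cup K(H)$, so that $S[I]\cap W=\emptyset$. Suppose that the completion step selects a vertex of $W$. Let $x$ be the first such vertex, or any such vertex in the case of U4.

Whether $x$ lies in $H$ or in $K(H)$, there is a $t$ such that $x$ is adjacent to all of $F\cup Q^t$. Let $Z=(F\cup Q^t)\cap I$, and use (d) to choose $y\in Q^t\cap I$.

The output is independent and contains $x$, so it avoids $Z$. In particular $Z\cap S[I]=\emptyset$. Since $\Gamma(Z)\subseteq W$, no vertex of $Z$ has a neighbor in $S[I]$. Hence $Z$ lies in $R$, and $x$ is not isolated in $R$. This is a contradiction for U4.

For U2 and U3, no vertex of $Z\cup\Gamma(Z)$ is selected before $x$. So all of $Z$, including $y$, still survives when $x$ is selected. Both in $R$ and in the graph surviving at that moment,
$$\deg(x)\ge|F\cap I|\ge4\mu>3\mu\ge|H^t\cap I|+|K(H)\cap I|\ge\deg(y).$$
This contradicts the selection rules of U2 and U3. ∎

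Define the random set of keys $X(I)=\{a\in\Omega:S[I]\cap K_a\ne\emptyset\}$, and put $\psi(S)=\mathbb E[\operatorname{val}(X(I))]$. The keys enter $X(I)$ independently. So, with $\theta_a=(1-p)^{|S\cap K_a|}$,
$$\psi(S)=\frac1M\sum_{i=1}^M\Big(\prod_{a\in N_i}\theta_a\Big)\Big(1-\prod_{a\in P_i\setminus N_i}\theta_a\Big).\tag{4}$$

**Proposition 4.** *Every independent set $S$ of $G$ satisfies*
$$E_S^{\mathrm U}\le\Big(\frac1k+\psi(S)+\frac{17}r\Big)pn.$$

**Proof.** Fix $i$. By lemma 1, at most one block of index $i$ contains $D$ or more vertices of $S$. We can therefore fix $k-1$ blocks of index $i$, each containing fewer than $D$ vertices of $S$. Let $f_i$ be the number of these that are not typical. By lemma 2, $\mathbb E[f_i]\le6k/r$.

Let $b_i$ be the number of blocks of index $i$ that the output meets. We claim that
$$b_i\le1+(k-1)\,\mathbf 1_{\{X(I)\text{ satisfies }i\}}+f_i.\tag{5}$$

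- If $X(I)$ satisfies $i$, then (5) holds because $b_i\le k$.
- If $X(I)$ meets $N_i$, the output contains a vertex of some $K_a$ with $a\in N_i$. It can then meet only $H_{i,2}$, so $b_i\le1$.
- If $X(I)$ misses $P_i$, then $S[I]\cap K(H)=\emptyset$ for every block $H$ of index $i$. By lemma 3, the output avoids all the typical ones, so $b_i\le1+f_i$.

This proves (5). Now let $V_0$ be the set of vertices outside the blocks. The size of the output is at most
$$ph\sum_ib_i+\sum_{H}\big|\,|H\cap I|-ph\,\big|+|V_0\cap I|,$$
where the second sum runs over all $kM$ blocks. Each term of that sum has expectation at most $\sqrt{ph}\le ph/r$. Taking expectations,
$$E_S^{\mathrm U}\le phM\Big(1+(k-1)\psi(S)+\frac{6k}r+\frac kr+\frac{10k}r\Big)\le pkhM\Big(\frac1k+\psi(S)+\frac{17}r\Big).$$
We conclude by (3). ∎

### 4.4 Approximating optimal a priori solutions

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $k\ge2$, there is a $p_0>0$ with the following property. Fix a rational $p\in(0,p_0]$. Consider $k$-colored graphs in which every vertex has probability $p$ and the maximum degree is bounded by a suitable constant depending on $k$ and $p$.*

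*(i) It is NP-hard to distinguish between the following two cases:*

- *some maximal independent set $S$ has $E_S^{\mathrm U}\ge(1-p^c)\,pn$ for all three strategies;*
- *every independent set $S$ has $E_S^{\mathrm U}\le(1/k+p^c)\,pn$ for all three strategies.*

*(ii) Unless P = NP, none of PIS2, PIS3 and PIS4 has a polynomial algorithm with ratio $1/k+p^c$ on these graphs.*

**Proof.** Let $c=1/(20C)$. Let $q$ be the largest prime with $q^{10C}\le1/p$, and put $r=q^C$ and $\delta=(k+19)/q$. By Bertrand's postulate, $q\ge p^{-2c}/2$. So we can choose $p_0$ small enough that $q\ge20$ and $\delta\le p^c/3$. Note that $r\ge q$ and $p\le r^{-10}$.

Apply the construction to an instance from proposition 2. The numbers $\kappa$ and $h$ are constants, so $L$ can be found by exhaustive search, and the reduction is deterministic and polynomial. The bounds on sizes and occurrences in proposition 2 bound the degrees of $G$ in terms of $k$ and $p$.

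If some $X$ has $\operatorname{val}(X)\ge1-1/q$, then proposition 3 and (1) give a maximal $S$ with $E_S^{\mathrm U}\ge(1-\delta)pn$. If every $X$ has $\operatorname{val}(X)\le2/q$, then $\psi(S)\le2/q$ for every $S$, and proposition 4 gives $E_S^{\mathrm U}\le(1/k+\delta)pn$. This proves (i).

Part (ii) needs one more step, because an algorithm returns a set $S$ whose functional we may be unable to compute. Suppose that it has ratio $1/k+p^c$. In the first case, its output satisfies
$$\frac{E_S^{\mathrm U}}{pn}\ge\Big(\frac1k+p^c\Big)(1-\delta)\ge\frac1k+p^c-\frac32\delta>\frac1k+\delta.$$
Proposition 4 then gives $\psi(S)>\delta-17/r>2/q$. In the second case, $\psi(S)\le2/q$. Expression (4) computes $\psi(S)$ exactly in polynomial time. The two cases can therefore be distinguished, and P = NP. ∎

Taking $k=2$ and $p$ small shows that the constant of [13] is best possible.

**Corollary 1.** *Unless P = NP, for every $\varepsilon>0$, none of PIS2, PIS3 and PIS4 is approximable within $1/2+\varepsilon$ in bipartite graphs, even with identical probabilities.*

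The same construction limits a priori solutions without any complexity assumption.

**Corollary 2.** *Fix $k\ge2$. As $p\to0$, there are $k$-colored graphs with identical probabilities $p$ in which every independent set $S$ satisfies $E_S^{\mathrm U}\le\big(1/k+O(p^{1/10})\big)E^*$ for all three strategies.*

**Proof.** Use the construction with $r=\lfloor p^{-1/10}\rfloor$, $M=1$ and $\Omega=P_1=N_1=\emptyset$. Then $\psi(S)=0$, so $E_S^{\mathrm U}\le(1/k+17/r)pn$. The present block vertices that have no present neighbor in another block form an independent set. By (3),
$$E^*\ge pkh\Big(1-\frac{k-1}r\Big)\ge\Big(1-\frac{k+9}r\Big)pn.\qquad∎$$

## 5 The complexity of computing the functionals

Counting the vertex covers of a graph, or equivalently the solutions of a monotone 2-CNF formula, is #P-complete [16]. It is a usual source of hardness for probabilities under independent choices; see for instance [2, appendix A.2].

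**Theorem 4.** *For each of U2, U3 and U4, computing $E_S^{\mathrm U}$ is #P-hard, even if $G$ is bipartite, $S$ is maximal and all probabilities equal $1/2$.*

**Proof.** Let $G_0$ be a graph with vertex set $\{1,\dots,\nu\}$ and $m$ edges, and put $\ell=\nu+1$. Create vertices $s_0,s_1,\dots,s_\nu$ and $y$, with an edge $s_0y$. For each edge $ij$ of $G_0$, create $\ell$ *edge-vertices*, each adjacent to $s_i$, $s_j$ and $y$. The resulting graph is bipartite, one class being $\{s_1,\dots,s_\nu,y\}$. The set $S=\{s_0,\dots,s_\nu\}$ is a maximal independent set.

Let $T$ be the number of edge-vertices in $R$, so that $\mathbb E[T]=\ell m/8$. Independently of $T$, the vertex $y$ lies in $R$ with probability $1/4$.

If $y$ is not in $R$, all three strategies add $T$ vertices. Otherwise $R$ is a star with center $y$ and $T$ leaves. Then U2 and U3 add $T+\mathbf 1_{\{T=0\}}$ vertices, and U4 adds $\mathbf 1_{\{T=0\}}$. Therefore
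$$E_S^{\mathrm{U2}}=E_S^{\mathrm{U3}}=\frac{\nu+1}2+\frac{\ell m}8+\frac{\Pr[T=0]}4,\qquad E_S^{\mathrm{U4}}=\frac{\nu+1}2+\frac{3\ell m}{32}+\frac{\Pr[T=0]}4.$$
So each functional determines $\Pr[T=0]$.

For $A\subseteq\{1,\dots,\nu\}$, let $e(A)$ be the number of edges of $G_0$ with no end in $A$. Conditioning on which of $s_1,\dots,s_\nu$ are present gives
$$2^\nu\Pr[T=0]=\sum_A2^{-\ell e(A)}.$$
Each vertex cover contributes 1 to this sum. All the other sets together contribute at most $2^{\nu-\ell}=1/2$. Hence $G_0$ has exactly $\lfloor2^\nu\Pr[T=0]\rfloor$ vertex covers. ∎

**Remark 2.** The formula for $E_S^{\mathrm{U4}}$ in [13, proposition 3] multiplies, over the neighbors outside $S$ of a vertex, the probabilities that each is absent from $R$. These events need not be independent when two such neighbors have a common neighbor in $S$.

For example, take the 4-cycle $s,x_1,y,x_2$ with a pendant vertex $s_0$ at $y$. Let $S=\{s,s_0\}$ and $p=1/2$. Then U4 adds $y$ with probability $\frac14\big(\frac12+\frac12\cdot\frac14\big)=\frac{10}{64}$, whereas the formula gives $\frac14\big(\frac34\big)^2=\frac9{64}$. The other terms agree. The ratio 1/2 of [13] is unaffected, as it follows from (1).

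## 6 Conclusions

In bipartite graphs, the five problems of Murat and Paschos fall into two groups. PIS1 and PIS5 are polynomial [13]. For PIS2, PIS3 and PIS4, the constant guaranteed by the heavier color class cannot be improved unless P = NP. Table 1 collects our approximation results for the second group.

**Table 1:** Approximating PIS2, PIS3 and PIS4. The last two rows assume P ≠ NP.

| | Bipartite graphs | $k$-colored graphs, $k$ fixed |
|---|---|---|
| Ratio achievable with identical probabilities $p$ | $\dfrac1{2-p}$ | $\dfrac2{k(2-p)}$ |
| Ratio not achievable, for small fixed rational $p$ | $\dfrac12+p^c$ | $\dfrac1k+p^c$ |
| Best constant ratio over all probabilities | $\dfrac12$ | $\dfrac1k$ |

We have not optimized $c$ or $p_0$, and both are small. The exact exponent of $p$ remains open. Our reduction also does not determine the complexity of finding an optimal a priori solution in bipartite graphs for a large fixed probability, such as $p=1/2$.

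## A Proof of lemma 1

Include each of the $h^2$ possible edges independently with probability $D/(2h)$.

Every degree has mean $D/2$. By the Chernoff bound [5], it exceeds $D$ with probability at most $e^{-D/6}$. Since $D\ge100$, the probability that some degree exceeds $D$ is at most
$$2he^{-D/6}\le D^{3/2}e^{-D/6}<\frac12.$$

Two given sets of size at least $D$ in opposite classes have no edge between them with probability at most $\exp(-D^3/(2h))$. This is at most $e^{-2h}$, because $D^3\ge4h^2$. There are at most $4^h$ pairs of sets, so the probability that some such pair has no edge is at most $(4e^{-2})^h<1/2$.

With positive probability neither failure occurs, and the required graph exists. ∎
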